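# Exact Rates for Gradient Descent under a Local or Riemannian Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Ling analyzed gradient descent on $L$-smooth, $\mu$-Polyak–Łojasiewicz (PŁ) functions through a semidefinite relaxation that samples the PŁ inequality at the iterates. We determine how far their best rate can be improved by using the hypotheses along the whole path of the method and nowhere else. We treat two classes: Euclidean functions that are smooth and PŁ near that path, and globally smooth PŁ functions on complete Riemannian manifolds.

In both classes the worst-case factor is strictly below the semidefinite factor for every stepsize $t\in(0,2/L)$. For $t\le t_*=\arccos(\mu/L)/\sqrt{L^2-\mu^2}$ we find the exact worst case at every horizon. The best factor is $(L-\mu)/(L+\mu)$, attained at $t_*$. Two-dimensional examples show that no deterministic rule choosing positive stepsizes from past values and gradients does better. On an explicit interval beyond $t_*$ we find the exact one-step factor and prove that the asymptotic factor is strictly smaller. Finally, the factor $(1-\mu t)^2$, recently established under global Euclidean hypotheses, fails in both classes for every $t\le 1/L$.

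## 1 Introduction

The PŁ inequality is the usual route to linear convergence without convexity. Let $f$ have finite infimum $f^\star$, let $0<\mu<L$, and consider gradient descent (GD), $x_{k+1}=x_k-t\nabla f(x_k)$. Suppose that $\nabla f$ is $L$-Lipschitz and that

$$\|\nabla f(x)\|^2\ge 2\mu\,(f(x)-f^\star).\tag{1.1}$$

For $0<t<2/L$, each step multiplies the objective gap by at most $1-\mu t(2-Lt)$ [9, 13]. The proof uses the hypotheses only on the segment between consecutive iterates. It therefore applies when they hold only in a region, as in neural-network training [11], and it carries over to manifolds [3, 4]. We study these two settings.

- **Local class.** Here $f\in C^1(\mathbb R^d)$. On some open set containing the segments $[x_k,x_{k+1}]$, $0\le k<N$, the gradient is locally $L$-Lipschitz and (1.1) holds.
- **Riemannian class.** Here $f$ is $C^1$ on a complete Riemannian manifold and satisfies (1.1) everywhere. Its gradient is $L$-Lipschitz along every unit-speed geodesic, with vectors compared by parallel transport. The iteration is $x_{k+1}=\exp_{x_k}(-t\nabla f(x_k))$.

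For either class, define

$$\mathcal R_N:=\sup\frac{f(x_N)-f^\star}{f(x_0)-f^\star},$$

where the supremum is over all instances, in all dimensions, with $f(x_0)>f^\star$. Splitting a run into two parts gives $\mathcal R_{M+N}\le\mathcal R_M\mathcal R_N$. We say that the one-step factor *tensorizes* if $\mathcal R_N=\mathcal R_1^N$ for all $N$.

### 1.1 From sampled to pathwise performance estimation

Hong and Ling [8], extending the one-step analysis of [1], study a semidefinite program (SDP) that relaxes the performance estimation problem (PEP) [7]. Its constraints are pairwise smoothness inequalities and (1.1) at the iterates. They find its exact asymptotic factor $p$, and their $N$-step bounds are at least $p^N$. They also show that the SDP tensorizes exactly when $Lt\le\sqrt3$.

Two features of their work motivate ours. First, their certificates connect only consecutive iterates. Second, their Proposition 3.3 rules out a one-dimensional realization of an SDP optimizer by integrating (1.1) between two iterates. The path thus carries information that the SDP misses. We ask:

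> *What is the best rate that follows from smoothness and the PŁ inequality along the path alone?*

Their bounds do not automatically apply here, because pairwise interpolation inequalities can fail on a proper open set, even a convex one [6].

### 1.2 Our contributions

1. **An improvement at every stepsize.** In both classes, $\mathcal R_1<p$ for all $0<t<2/L$.
2. **The exact limit of this improvement.** We compute $\mathcal R_N$ for all $N$ when $t\le t_*$, and when $t$ is close to $2/L$. Its minimum over stepsizes is $\big((L-\mu)/(L+\mu)\big)^N$.
3. **A lower bound for adaptive methods.** The same value is optimal among deterministic rules that choose positive stepsizes from past values and gradients. On manifolds it remains optimal when the rule may choose any descent direction from the transported history.
4. **A multi-step gain for actual functions.** Tensorization holds up to $t_*$ and fails on an explicit interval immediately beyond it. The phenomenon found in [8] for a relaxation therefore also occurs for true worst-case values.

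### 1.3 Related work

The strongest results we know under global Euclidean hypotheses are those of Cortild and Ketels [5], which followed numerical improvements in [14]. They prove that $\max\{1-\mu t,Lt-1\}^2$ is the exact factor for $Lt\in(0,1]\cup[2-\mu/L,2)$, and they give an upper bound in between. Their argument follows a gradient flow that may leave the GD path. Our examples show that information away from the path is indispensable for their short-step rate.

Our upper bounds concern the two larger classes and do not improve [5] on its own class. For these larger classes, the best earlier finite-horizon bound we know is the classical one. Kassing and Kruse [10] obtain the quadratic rate asymptotically, near the minimizers of a fixed $C^2$ function. Yue, Fang and Lin [15] prove that GD is optimal for Euclidean PŁ functions up to a constant factor.

Three tools below are borrowed. Our long-step estimates pass through the point $x-\nabla f(x)/L$, as in [5]. The change of metric in a thin strip is an explicit instance of Gromov's local flexibility, treated in general by Bär and Hanke [2]. The adaptive lower bound uses a resisting oracle [12].

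Section 2 reduces one step to a control problem. Section 3 states and proves the main results, using two lemmas from the appendices.

### 1.4 Notation

From now on we divide $f$ by $L$. Thus $L=1$, the PŁ constant is $\mu=1/\kappa\in(0,1)$, and the stepsize is $h=Lt$. Put

$$s=h-1,\qquad \omega=\sqrt{1-\mu^2},\qquad h_*=\frac{\arccos\mu}{\omega}\in\Big(1,\frac\pi2\Big),\qquad \rho_*=\frac{1-\mu}{1+\mu}.$$

A dot denotes differentiation in $\tau$, and $e$ is the first coordinate vector.

### 1.5 Disclosure of AI assistance

This paper was written by an AI system. No proof relies on numerical computation.

## 2 Preliminaries and PEP

### 2.1 The SDP factor

We use the following descriptions of $p$ from [8, Lemmas B.1 and C.1]. For $0<h\le1$, the number $\sqrt p$ is the larger root of

$$Q(x)=-2\kappa(1-x^2)+2h(1+x)-h^2+(1-x)^2.\tag{2.1}$$

For $1<h<2$, set $a=(1-s^2)/(2+\mu h)\in(0,1)$. Then

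$$1-p=\mu(3+s)a,\qquad p-s^2=2(1-\mu)a.\tag{2.2}$$

### 2.2 The profile of a step

If $\nabla f(x_k)=0$, the gap is zero by (1.1) and remains zero. Otherwise, follow the segment or geodesic $x(\tau)=\exp_{x_k}(-\tau\nabla f(x_k))$ for $0\le\tau\le h$. Let $g(\tau)$ be the gradient at $x(\tau)$, transported back to $x_k$ and divided by $\|\nabla f(x_k)\|$. Let

$$\delta(\tau)=\frac{f(x(\tau))-f^\star}{\|\nabla f(x_k)\|^2}.$$

In suitable orthonormal coordinates, $g$ is Lipschitz and

$$g(0)=e,\qquad \|\dot g\|\le1\ \text{a.e.},\qquad \dot\delta=-\langle e,g\rangle,\qquad 0\le2\mu\delta\le\|g\|^2.\tag{2.3}$$

We call any such pair $(g,\delta)$ a *profile*. The step multiplies the gap by $\delta(h)/\delta(0)$. Adding a zero coordinate if necessary, we assume that the dimension is at least two.

### 2.3 The reference profile

For $0\le\tau\le h_*$, set $\varphi=\omega(h_*-\tau)$ and

$$\bar g=(\bar u,\bar v)=\frac{(\sin\varphi,\ \cos\varphi-\mu)}{\omega},\qquad r(\tau)=\frac{1+\mu^2-2\mu\cos\varphi}{1-\mu^2}.\tag{2.4}$$

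For $\tau\ge h_*$, set

$$\bar g=\Big(h_*-\tau,\ \frac{1-\mu}{\omega}\Big),\qquad r(\tau)=\rho_*+\mu(\tau-h_*)^2.\tag{2.5}$$

The curve $\bar g$ is $C^1$, has unit speed, and starts at $e$. Moreover $r(0)=1$, $r(h_*)=\rho_*$ and $\dot r=-2\mu\bar u$. Finally $\|\bar g\|^2\ge r$, with equality on $[0,h_*]$. Hence $(\bar g,\bar\delta)$ is a profile, where $\bar\delta=r/(2\mu)$.

Until $h_*$, this gradient turns away from $e$ as fast as it can while keeping (1.1) tight. At $h_*$ it is orthogonal to the step.

## 3 Main theorems

**Theorem 3.1 (Main theorem).** *The following statements hold for both the local and the Riemannian class.*

**(a) Short steps.** *If $0<h\le h_*$, then $\mathcal R_N=r(h)^N$ for every $N\ge1$.*

**(b) Failure of tensorization.** *Let $c_1$ be the positive root of*

$$\omega^2c^2+(h_*-\mu)c=\mu\rho_*,$$

*and let $h_1=h_*+c_1$. If $h_*<h<h_1$, then*

$$\mathcal R_1=r(h),\qquad \mathcal R_2<r(h)^2,\qquad \limsup_{N\to\infty}\mathcal R_N^{1/N}<r(h).$$

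**(c) Steps close to 2.** *If $1<h<2$ and $(1-s^2)\log h\le\mu s^2$, then $\mathcal R_N=s^{2N}$ for every $N\ge1$.*

**(d) All steps.** *If $0<h<2$, then $\rho_*^N\le\mathcal R_N\le\mathcal R_1^N<p^N$ for every $N\ge1$.*

*All lower bounds hold already in dimension two. For $N=1$, the open set in the local class can be taken convex.*

The next result concerns two kinds of deterministic methods, both of which may know $\mu$, $L$, $f^\star$ and $N$.

A *stepsize rule* in $\mathbb R^d$ chooses each GD stepsize $t_k>0$ as a function of $(x_j,f(x_j),\nabla f(x_j))_{j\le k}$.

A *descent method* on a manifold carries an orthonormal basis along its path by parallel transport. It sees only the values $f(x_j)$ and the coordinates of $\nabla f(x_j)$ in this basis, for $j\le k$. It returns a vector $d_k$ with $\langle d_k,\nabla f(x_k)\rangle<0$ and sets $x_{k+1}=\exp_{x_k}(d_k)$. This includes momentum and quasi-Newton directions based on parallel transport, provided they are descent directions.

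**Theorem 3.2 (Adaptive methods).** *For every $N\ge1$, the worst-case $N$-step ratio is at least $\rho_*^N$ for every stepsize rule on the local class, and for every descent method on the Riemannian class. This holds already in dimension two. GD with the constant stepsize $h_*$ attains the bound.*

**Comparisons with existing works.** For $\kappa=4$ and $t=1/L$, the factors are as follows.

| Result | Hypotheses | Factor |
|---|---|---|
| Classical bound | local or Riemannian | $0.75$ |
| SDP bound [1, 8] | global Euclidean | $0.666\ldots$ |
| Theorem 3.1, exact | local or Riemannian | $0.632\ldots$ |
| [5], exact | global Euclidean | $0.5625$ |

The separation from [5] holds for every $\mu$ and every $0<h\le1$. Indeed, $\bar v>0$ on $(0,h_*]$, so $\frac{d}{d\tau}\sqrt r=-\mu\bar u/\|\bar g\|>-\mu$ there. Hence $r(h)>(1-\mu h)^2$.

As $\kappa\to\infty$, the best SDP factor is $1-\frac{8}{3\sqrt3\,\kappa}+o(1/\kappa)$, whereas $\rho_*=1-\frac2\kappa+o(1/\kappa)$.

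**Organization of the proofs.** Sections 3.1 and 3.2 prove the upper bounds from (2.3) alone, so they cover both classes at once. Section 3.3 constructs the examples.

### 3.1 Construction of the dual certificate for $h<h_1$

**Proposition 3.3.** *Let $0<h<h_1$ and $b=\min\{h,h_*\}$. There is a constant $\Lambda\ge0$, positive when $h>h_*$, such that every profile on $[0,h]$ satisfies*

$$\delta(h)\le r(h)\delta(0)-\Lambda\Big(\frac1{2\mu}-\delta(0)\Big)-\frac12\int_b^h(h-\tau)\|\dot g+e\|^2\,d\tau.\tag{3.1}$$

**Proof insights.** We attach a multiplier $\lambda(\tau)$ to the smoothness constraint and a multiplier $\beta(\tau)$ to the PŁ constraint. They are chosen so that the reference profile is stationary. The role of a positive semidefinite slack matrix is played by a weighted Hardy inequality.

*Proof.* Lemma A.1 gives Lipschitz functions $m$ and $\lambda\ge0$, with $\beta:=\dot m/\mu\ge0$, such that

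$$m(h)=1,\qquad\lambda(h)=0,\qquad \frac{d}{d\tau}(\lambda\dot{\bar g})=me-\beta\bar g.\tag{3.2}$$

On $(b,h]$ we have $\beta=0$ and $\lambda=h-\tau$. The number $\Lambda=m(0)-r(h)$ has the stated sign.

**Lagrangian bound.** By (2.3),

$$\delta(h)-m(0)\delta(0)=\int_0^h\big(\mu\beta\delta-m\langle e,g\rangle\big)\le J(g),$$

where

$$J(g):=\int_0^h\Big(\frac\beta2\|g\|^2-m\langle e,g\rangle+\frac\lambda2\big(1-\|\dot g\|^2\big)\Big).$$

Equality holds for the reference profile, so $J(\bar g)=-\Lambda/(2\mu)$.

Put $\xi=g-\bar g$, so that $\xi(0)=0$. By (3.2), the part of $J(\bar g+\xi)$ linear in $\xi$ equals $-[\langle\lambda\dot{\bar g},\xi\rangle]_0^h=0$. Therefore

$$J(g)-J(\bar g)=\frac12\int_0^h\big(\beta\|\xi\|^2-\lambda\|\dot\xi\|^2\big).\tag{3.3}$$

**Hardy inequality.** We have $\bar v(0)=0$ and $\dot{\bar v}=\sin\varphi>0$ on $[0,b)$. Cauchy–Schwarz gives

$$\|\xi(\tau)\|^2\le\bar v(\tau)\int_0^\tau\frac{\|\dot\xi\|^2}{\dot{\bar v}},\qquad \tau<b.$$

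The product $\lambda\dot{\bar v}$ vanishes at $b$, whether $b=h$ or $b=h_*$. The second coordinate of (3.2) thus gives $\int_\tau^b\beta\bar v=\lambda(\tau)\dot{\bar v}(\tau)$. Multiplying the last display by $\beta$ and exchanging the order of integration yields

$$\int_0^b\beta\|\xi\|^2\le\int_0^b\lambda\|\dot\xi\|^2.$$

So $[0,b]$ contributes a nonpositive amount to (3.3). On $(b,h]$ we have $\beta=0$ and $\dot\xi=\dot g+e$, which gives (3.1). ∎

*Proof of the upper bounds in Theorem 3.1(a), (b).* Since $\delta(0)\le1/(2\mu)$, inequality (3.1) gives $\mathcal R_N\le r(h)^N$ for $h<h_1$.

Now let $h_*<h<h_1$, and suppose that $\mathcal R_2=r(h)^2$. Then there is a sequence of two-step runs in which both one-step ratios tend to $r(h)$. By (3.1), the profiles of *each* step satisfy

$$2\mu\delta(0)\to1,\qquad\int_{h_*}^h\|\dot g+e\|\to0.\tag{3.4}$$

The second limit also uses $\|\dot g+e\|\le2$.

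Consider the first step, and let $E=\|g\|^2-2\mu\delta\ge0$. Then

$$\dot E=2\langle g,\dot g+e\rangle+2(1-\mu)\dot\delta.$$

We have $\|g\|\le1+h$ and $2\mu\delta(h)\to r(h)$. Applying (3.1) on $[0,h_*]$ gives $2\mu\delta(h_*)\le\rho_*$. Integrating $\dot E$ over $[h_*,h]$, we obtain

$$\liminf E(h)\ge\frac{1-\mu}{\mu}\big(r(h)-\rho_*\big)>0.$$

Thus $2\mu\delta(h)/\|g(h)\|^2$ stays bounded away from $1$. But this quotient is the value of $2\mu\delta(0)$ for the second step, contradicting (3.4).

Hence $\mathcal R_2<r(h)^2$. Submultiplicativity gives $\limsup\mathcal R_N^{1/N}\le\sqrt{\mathcal R_2}<r(h)$. ∎

### 3.2 Long steps and comparison with the SDP

Let $1<h<2$. Given a profile, set $z=g-(1-\tau)e$ and $w=\langle e,z\rangle$. Then $z(0)=0$, and the speed constraint reads

$$\|\dot z\|^2\le2\dot w.\tag{3.5}$$

In particular, $w$ is nonnegative and nondecreasing. Since $\dot\delta=-(1-\tau)-w$,

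$$\delta(0)=\delta(1)+\frac12+\int_0^1w,\qquad \delta(h)\le\delta(1)+\frac{s^2}{2}-s\,w(1).\tag{3.6}$$

*Proof of Theorem 3.1(c).* Let $W=s+s^2(1-\tau)$. By (3.6) and integration by parts,

$$\delta(h)-s^2\delta(0)\le(1-s^2)\delta(1)-\int_0^1W\dot w.$$

The PŁ inequality at $\tau=1$, Cauchy–Schwarz and (3.5) give

$$2\mu\delta(1)\le\|z(1)\|^2\le\int_0^1\frac1W\int_0^1W\|\dot z\|^2\le\frac{2\log h}{s^2}\int_0^1W\dot w.$$

Under the stated condition, it follows that $\delta(h)\le s^2\delta(0)$. The function $\|x\|^2/2$ attains this ratio at every step. ∎

*Proof of the upper bound in Theorem 3.1(d).* It suffices to show that $\mathcal R_1<p$.

**Case $h\le1$.** Put $x=\sqrt{r(h)}=\|\bar g(h)\|$ and $D=h^2-(1-x)^2$. The inequality $\|\bar g(h)-e\|\le h$ gives both $D\ge0$ and $2\bar u(h)\ge2x-D$. Since $\bar u$ is strictly concave on $[0,h]$,

$$2\kappa(1-x^2)=4\int_0^h\bar u>2h\big(1+\bar u(h)\big)\ge2h(1+x)-hD\ge2h(1+x)-D.$$

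By (2.1), $Q(x)<0$. Hence $\mathcal R_1\le r(h)<p$.

**Case $1<h<2$.** By (3.5) and Cauchy–Schwarz, $\|z\|^2\le2\tau w$, so $\|g\|^2\le(1-\tau)^2+2w$. For $\tau\le1$ we also have $\delta(\tau)\ge\delta(1)+(1-\tau)^2/2$.

Define $y\ge0$ by $2\mu\delta(1)=(1-\mu)y^2$. The PŁ inequality then gives

$$2w(\tau)\ge(1-\mu)\big(y^2-(1-\tau)^2\big),\qquad0\le\tau\le1.$$

At $\tau=0$ this shows $y\le1$. Integrating over $[1-y,1]$ gives $\int_0^1w\ge(1-\mu)y^3/3$. By (3.6),

$$1\ge2\mu\delta(0)\ge\mu+(1-\mu)\Big(y^2+\frac23\mu y^3\Big),\qquad 2\mu\delta(h)\le\mu s^2+(1-\mu)(1-\mu s)y^2.\tag{3.7}$$

Using (2.2), and then $s\ge sa$ and $p\ge2(1-\mu)a$, we get

$$\frac{2\big(p\,\delta(0)-\delta(h)\big)}{1-\mu}\ge2a+\big(s-(3+s)a\big)y^2+\frac23py^3\ge aB,$$

where $B=2-3y^2+\frac43(1-\mu)y^3$.

If $y\le4/5$, then $B\ge2/25$. If $y>4/5$, the first chain in (3.7) gives $2(1-y^2)\ge\frac43\mu y^3$, so $B\ge y^2(\frac43y-1)>1/25$. Since $2\mu\delta(0)\le1$, we conclude that

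$$\mathcal R_1\le p-\frac{\mu(1-\mu)a}{25}<p.\qquad∎$$

### 3.3 Construction of the worst-case functions

**Proof insights.** We draw a curved path through the quadratic valley $F(X,Y)=\mu X^2/2$. Seen from the moving frame of this path, the gradient follows the reference profile. Lemma B.1 then makes each arc straight, either by changing the metric in a thin strip or by unbending that strip in the plane.

Lemma B.1 loses an arbitrarily small amount in both constants. To compensate, we run the construction with constants $\mu',L'$ satisfying $\mu<\mu'<L'<L$, and finally let $(\mu',L')\to(\mu,L)$. All the target ratios are continuous in these parameters. We may therefore drop the primes and again normalize $L=1$.

*Proof of the remaining lower bounds in Theorem 3.1, and of Theorem 3.2.*

**One arc.** Consider a unit-speed arc in $\{X>0\}$ with tangent $(-\cos\psi,\sin\psi)$, and let $\nu=\mu X=\|\nabla F\|$. In the tangent–normal frame, $\nabla F$ has coordinates $-\nu(\cos\psi,\sin\psi)$. This vector has squared speed $\dot\nu^2+\nu^2\dot\psi^2$. The speed is thus at most one along every solution of

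$$\dot\nu=-\mu\cos\psi,\qquad\nu\dot\psi=\theta(\tau)\sqrt{1-\mu^2\cos^2\psi},\qquad|\theta|\le1.\tag{3.8}$$

Suppose we are given a starting point, a length, and an initial angle $\psi_0\in[0,\pi/2)$. The *ideal arc* uses $\theta=1$ until the arc ends or $\psi$ reaches $\pi/2$. Call that time $\tau_1$. Afterwards it uses $\theta=0$, so that $\nu$ stays constant.

On $[0,h_*]$, the polar coordinates of $\bar g$ solve (3.8) with $\theta=1$. The angle increases from $0$ to $\pi/2$, while the squared radius decreases from $1$ to $\rho_*$. The system is invariant under translation of $\tau$ and simultaneous scaling of $\tau$ and $\nu$. Consequently:

- every ideal arc multiplies $F=\nu^2/(2\mu)$ by at least $\rho_*$;
- if $\psi_0=0$ and the length is $h\nu(0)$, the factor is exactly $r(\min\{h,h_*\})$.

We now smooth the control. First replace it by the indicator of $[0,\tau_2]$, with $\tau_2$ slightly below $\tau_1$. Then approximate this indicator in $L^1$ by a smooth $[0,1]$-valued function compactly supported in $(0,\tau_2)$. By Grönwall's inequality, the new arc is as close as we wish to the ideal one, and it keeps $\psi<\pi/2$. It is straight near both ends, and $X$ strictly decreases along it.

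Reflection in $Y$ handles $\psi_0\in(-\pi/2,0]$. When $\psi_0=0$, either direction of turning is available.

**Concatenation.** Start at $(1/\mu,0)$. Carry an orthonormal basis along each arc by keeping its tangent–normal coordinates constant. At each vertex, report to the method the value of $F$ and the coordinates of $\nabla F$ in this basis.

The method returns a descent direction. This prescribes a length and an angle $|\psi_0|<\pi/2$, and we append the corresponding arc. After $N$ steps we have a curve $\gamma$, which is injective because $X$ strictly decreases.

**Riemannian class.** Apply Lemma B.1(i). Each arc becomes a geodesic, and the carried basis becomes parallel. The reported data are therefore the true observations, and the vertices are the true iterates.

This gives ratios arbitrarily close to, or above, $\rho_*^N$ for every descent method. For a constant stepsize $h\le h_*$, the ratios approach $r(h)^N$.

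**Local class.** For a stepsize rule, every arc starts with $\psi_0=0$. Let $\Pi$ be the polygon with the same side lengths and signed corner angles as $\gamma$. Its vertices are determined step by step, and we report them as the iterates.

Each corner turns by less than $\pi/2$, and its sign is fixed by our choice of turning direction on the preceding arc. Always turn towards the direction of the first side, choosing either way in case of a tie. Every side then makes an angle less than $\pi/2$ with the first side, so $\Pi$ is injective. Lemma B.1(ii) gives the same lower bounds as in the Riemannian class.

**One step with $h>h_*$.** Take the arc with $\nu(0)=1$, $\psi_0=0$ and length $h$. Let $Y_*$ be its second coordinate at time $h_*$, and replace $F$ by

$$\frac\mu2X^2+\frac12\max\{Y-Y_*,0\}^2.$$

This function is $1$-smooth and $\mu$-PŁ. It agrees with $F$ near the starting point and near the curved part of the arc, both of which lie in $\{Y<Y_*\}$. So Lemma B.1 still applies.

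As the arc approaches the ideal one, $Y(h)-Y_*\to h-h_*$. The ratio of final to initial value therefore tends to $\rho_*+\mu(h-h_*)^2=r(h)$. This completes part (b).

Finally, part (a) at $h=h_*$ shows that the bound of Theorem 3.2 is attained. ∎

**Remark 3.4.** Multiplying both the metric and the function by a large constant preserves $L$, $\mu$ and the GD iterates, and makes the curvature of our surfaces uniformly small. Hence Theorem 3.1 is unchanged if the manifolds must have sectional curvature in $[-\varepsilon,\varepsilon]$ for a fixed $\varepsilon>0$, as long as the initial gap is unrestricted.

## 4 Concluding remarks

Using the hypotheses along the whole path improves the factor of [8] at every stepsize, and the improved bounds hold on all complete manifolds. The improvement stops at exactly $(L-\mu)/(L+\mu)$, even with adaptive stepsizes. The faster Euclidean rates of [5] necessarily use information away from the path.

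Two questions remain open. We have not determined the exact asymptotic factor between $h_*$ and the range of Theorem 3.1(c). Also, if the hypotheses hold on a convex set containing all the iterates, our upper bounds still apply, but the examples of Section 3.3 establish tightness only for one step.

## Appendix A. Lemma for Proposition 3.3

Let $0<h<h_1$, $b=\min\{h,h_*\}$ and $c=-\bar u(h)$. On $[0,b]$, put $\zeta=1-\mu\cos\varphi>0$ and define $m$ by

$$\zeta(\tau)^2m(\tau)=\zeta(b)^2-\mu\omega^2c\int_\tau^b\zeta.\tag{A.1}$$

Set $m=1$ on $[b,h]$. On the whole interval, set $\lambda=c+m\bar u$ and $\beta=\dot m/\mu$.

**Lemma A.1.** *These functions satisfy (3.2), and $\lambda,\beta\ge0$. On $(b,h]$ we have $\beta=0$ and $\lambda=h-\tau$. Moreover $m(0)\ge r(h)$, strictly if $h>h_*$.*

*Proof.* **Stationarity.** The terminal conditions and all assertions on $(b,h]$ follow directly from the definitions and (2.5). The function $\lambda\dot{\bar g}$ is continuous at $b$.

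On $[0,b]$ we have $\dot\zeta=-\mu\omega^2\bar u$. Differentiating (A.1) and the definition of $\lambda$ gives

$$\zeta\beta=\omega^2(\lambda+m\bar u),\qquad\dot\lambda=-m\cos\varphi+\mu\beta\bar u.\tag{A.2}$$

The vectors $\dot{\bar g}=(-\cos\varphi,\sin\varphi)$ and $q=(\sin\varphi,\cos\varphi)$ are orthonormal, and

$$\ddot{\bar g}=-\omega q,\qquad\langle\bar g,\dot{\bar g}\rangle=-\mu\bar u,\qquad\langle\bar g,q\rangle=\zeta/\omega,\qquad\langle e,q\rangle=\omega\bar u.$$

The components of the differential equation (3.2) along $q$ and $\dot{\bar g}$ are therefore exactly the two identities in (A.2).

**Initial value.** Note that $\zeta(0)=\omega^2$. If $h\le h_*$, then $c\le0$, and

$$\omega^4m(0)\ge\zeta(h)^2\ge\omega^2\big(2\zeta(h)-\omega^2\big)=\omega^4r(h).$$

If $h>h_*$, then $c=h-h_*\in(0,c_1)$, $\zeta(b)=1-\mu$ and $\int_0^b\zeta=h_*-\mu$. Hence

$$m(0)-r(h)=\frac{\mu}{\omega^2}\Big(\mu\rho_*-(h_*-\mu)c-\omega^2c^2\Big)>0.$$

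**Nonnegativity.** The function $\zeta^2m$ is monotone on $[0,b]$ and positive at both ends, so $m>0$. By (A.2),

$$\frac{d}{d\tau}(\zeta\lambda)=m(\mu-\cos\varphi)=-\omega m\bar v\le0.$$

Since $\lambda(b)=h-b\ge0$, we get $\lambda\ge0$ on $[0,b]$. There $\bar u\ge0$, so (A.2) also gives $\beta\ge0$. ∎

## Appendix B. Lemma for the lower bounds

Let $F$ be $1$-smooth and $\mu$-PŁ on the Euclidean plane, with $\inf F=0$. Let $\gamma$ be an injective unit-speed curve made of finitely many compact $C^\infty$ arcs, along which $\nabla F\ne0$. Write $E_1,E_2$ for its positively oriented tangent–normal frame, and $K$ for its signed curvature, so that $\dot E_1=KE_2$.

**Lemma B.1 (Straightening).** *Suppose that $S=\operatorname{supp}K$ contains no end of an arc, that $F$ is $C^\infty$ near $\gamma(S)$, and that*

$$\Big\|\frac d{d\tau}\big(\langle\nabla F,E_1\rangle,\langle\nabla F,E_2\rangle\big)\Big\|\le1\quad\text{on }S.\tag{B.1}$$

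*Then the following hold for every $\varepsilon\in(0,1)$.*

*(i) There is a complete smooth metric on $\mathbb R^2$, equal to the Euclidean metric at the points of $\gamma$, in which $E_1$ and $E_2$ are parallel along each arc. In this metric $F$ is globally $(1+\varepsilon)$-smooth and $(1-\varepsilon)\mu$-PŁ.*

*(ii) Suppose that the polygon $\Pi$ with the same side lengths and signed corner angles as $\gamma$ is injective. Then there is $f\in C^1(\mathbb R^2)$, with $\inf f=0$, whose values and tangent–normal gradient coordinates along $\Pi$ equal those of $F$ along $\gamma$. On a neighborhood of $\Pi$, it is locally $(1+\varepsilon)$-smooth and $(1-\varepsilon)\mu$-PŁ. For a single arc, this neighborhood can be taken convex.*

*Proof.* **The target Hessian.** Choose a smooth cutoff $\chi(\tau)\in[0,1]$ equal to one near $S$. Take its support so close to $S$ that it avoids the ends of the arcs and $F$ is smooth near its image.

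Near this part of $\gamma$, use the coordinates $(\tau,n)\mapsto\gamma(\tau)+nE_2(\tau)$, on a strip thin enough to avoid the rest of the curve. The Euclidean metric is $(1-Kn)^2d\tau^2+dn^2$. With all partial derivatives evaluated at $n=0$, set $\sigma=\chi\,(F_{\tau\tau}+F_{nn})$ and

$$H_0=\begin{pmatrix}F_{\tau\tau}-KF_n&F_{\tau n}+KF_\tau\\F_{\tau n}+KF_\tau&F_{nn}\end{pmatrix},\qquad H_1=\begin{pmatrix}F_{\tau\tau}&F_{\tau n}\\F_{\tau n}&F_{nn}-\sigma\end{pmatrix}.$$

The matrix $H_0$ is the Euclidean Hessian in the frame $E_1,E_2$, so $\|H_0\|\le1$.

A trace-free symmetric $2\times2$ matrix has operator norm equal to the length of its first column. On $S$, the matrix $H_1$ is trace-free, so (B.1) gives $\|H_1\|\le1$. Off $S$ we have $K=0$, and $H_1$ is a convex combination of $H_0$ and the trace-free symmetric matrix with the same first column. Thus $\|H_1\|\le1$ throughout.

**Proof of (i).** For small $\epsilon>0$, choose a smooth function $\eta(n)$ supported in $(-\epsilon,\epsilon)$ with

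$$\eta(0)=0,\qquad\eta'(0)=1,\qquad-\epsilon\le\eta'\le1.$$

For instance, take $\eta'$ even, with a narrow central bump balanced by shallow negative parts.

Let $(\alpha_1,\alpha_2)=\sigma\,(F_\tau,F_n)/(F_\tau^2+F_n^2)$, evaluated at $n=0$. Define a metric $G$ in the strip by

$$G_{\tau\tau}=(1-Kn)^2+2K\eta,\qquad G_{\tau n}=\alpha_1\eta,\qquad G_{nn}=1+2\alpha_2\eta,$$

and keep the Euclidean metric elsewhere. The change is smooth, compactly supported and of size $O(\epsilon)$. Hence $G$ is a complete metric, and the PŁ constant changes by a factor $1-O(\epsilon)$.

For $|n|\le\epsilon$, the Christoffel symbols are

$$\Gamma^n_{\tau\tau}=-\Gamma^\tau_{\tau n}=K(1-\eta'),\qquad\Gamma^\tau_{nn}=\alpha_1\eta',\qquad\Gamma^n_{nn}=\alpha_2\eta',\qquad\Gamma^\tau_{\tau\tau}=\Gamma^n_{\tau n}=0,$$

up to errors $O(\epsilon)$ that vanish at $n=0$. On $\gamma$, every symbol with a lower index $\tau$ is therefore zero. So $E_1$ and $E_2$ are parallel, and each arc is a geodesic.

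Since $\alpha_1F_\tau+\alpha_2F_n=\sigma$ at $n=0$, the Riemannian Hessian is

$$\operatorname{Hess}_GF=(1-\eta')H_0+\eta'H_1+O(\epsilon).$$

Its norm is at most $1+O(\epsilon)$, because $-\epsilon\le\eta'\le1$. Outside the support of the change, $F$ remains locally $1$-smooth. These local bounds give the Lipschitz bound along every geodesic. Taking $\epsilon$ small proves (i).

**Proof of (ii).** Let $\Psi$ send the point with tangent–normal coordinates $(\tau,n)$ relative to $\Pi$ to $\gamma(\tau)+nE_2(\tau)$. Away from $S$, this map is locally a rigid motion. At a corner, the rigid motions on the two sides coincide because the signed angles agree. Since $\Pi$ is injective, $\Psi$ extends by these rigid motions to a neighborhood of $\Pi$.

On that neighborhood, set

$$f=F\circ\Psi-\tfrac12\sigma(\tau)n^2.$$

Along $\Pi$ it has the required values and gradients. At points of $\Pi$ with $\tau\in\operatorname{supp}\chi$, it is smooth with Hessian $H_1$. Near the other points of $\Pi$, it is a rigid copy of $F$.

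The values and gradient norms on $\Pi$ are positive. By continuity and compactness, on a thin neighborhood of $\Pi$ we have $f>0$, local $(1+\varepsilon)$-smoothness, and $\|\nabla f\|^2\ge2(1-\varepsilon)\mu f$.

Finally, multiply $f$ by a nonnegative smooth cutoff that is compactly supported in this neighborhood and equals one on a smaller neighborhood of $\Pi$. The result is a $C^1$ function on $\mathbb R^2$ with infimum zero. When $\Pi$ is a segment, the smaller neighborhood can be chosen convex. ∎
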